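\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\Prob}{\boldsymbol{P}}
\newcommand{\rep}{\Sigma1^{*}}
\newcommand{\blk}{\Sigma1}

\begin{document}
\title{Slowest Source First: The Optimal Priority Order for Peak Age of Information under a Common Service Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $k$ Poisson sources that share a non-preemptive server under static priorities, and ask which priority order minimizes the Peak Age of Information (PAoI). Xu and Gautam solved this problem for First Come First Serve (FCFS) queues and asserted, without proof, that their rule also holds for buffers of size one. We prove that when the sources have a common service distribution, giving higher priority to lower arrival rates minimizes the PAoI averaged across sources. This holds for every $k$ and every service distribution with finite mean, both for buffers of size one at any load and for stable Last Come First Serve (LCFS) queues. With packet replacement or LCFS, the same order minimizes every symmetric, convex, nondecreasing function of the PAoI values. For source-dependent service times and buffers of size one, we derive the exact PAoI for every $k$ and show that the assertion is false. With source-dependent gamma service times, it is NP-hard even to find an order within an exponential factor of the best.
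\end{abstract}

\section{Introduction}

Age of Information (AoI) measures how fresh a receiver's knowledge of a source is \cite{kaul}. The age $\Delta_i(t)$ of source $i$ is the time elapsed at $t$ since the generation of its newest delivered packet. The Peak Age of Information (PAoI), denoted by $A_i$, is the long-run average of the values that $\Delta_i$ reaches just before it drops \cite{costa,huang}. When several sensors share a processor, a static priority order is among the simplest ways to arbitrate between them, since it needs no time stamps and no state. The designer then has to pick one of $k!$ orders.

We use the model of Xu and Gautam \cite{xu}. There are $k$ independent Poisson sources with rates $\lambda_i>0$ and total rate $\Lambda$, each with its own queue. Service times are positive and independent, and those of source $i$ have a fixed distribution with finite mean $m_i$. The server is non-preemptive and work-conserving, and it selects the nonempty queue of highest priority. There are four settings. In M/G/1/1$+\rep$, abbreviated $\rep$, each queue holds one waiting packet, which a new arrival replaces. In M/G/1/1$+\blk$, abbreviated $\blk$, the new arrival is rejected instead. In the FCFS and LCFS settings the buffers are infinite, the named discipline is used within each queue, and we assume $\sum_i\lambda_im_i<1$.

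For FCFS, Xu and Gautam proved that the average PAoI $\frac1k\sum_iA_i$ is minimized by giving higher priority to lower traffic intensity $\lambda_im_i$ \cite[Theorem 5]{xu}. They went on to state that the same is true for $\rep$, with support from intuition and two-queue experiments. Their proof does not carry over. Under FCFS every packet produces a peak, and exchanging two adjacent queues affects only those two. With buffers of size one, the order decides which packets are lost, so an exchange changes the throughput and PAoI of every queue. Moreover, for general service times \cite{xu} gives only an upper bound on the PAoI in $\rep$.

In this paper we settle the assertion. We call an order \emph{slowest first} if the arrival rates are nondecreasing from the highest priority to the lowest. Optimality always refers to the set of static priority orders. Our contributions are the following.
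\begin{enumerate}
\item For a common service distribution, we prove that the orders minimizing the average PAoI in $\rep$, $\blk$ and LCFS are exactly the slowest-first orders. In $\rep$ and LCFS they also minimize the largest PAoI, and every other symmetric, convex, nondecreasing cost (Theorems \ref{thm:one} and \ref{thm:lcfs}).
\item Under the same assumption, we reduce the choice among all $4\cdot k!$ combinations of setting and order to a comparison of two numbers (Corollary \ref{cor:design}). We also prove that slowest first minimizes the total time-average AoI under LCFS, and in a variant of $\rep$ with a clocked server (Theorem \ref{thm:aoi}).
\item For source-dependent general service times, we derive the exact PAoI in $\rep$ and $\blk$ for every $k$ (Theorem \ref{thm:exact}). Here the traffic-intensity rule can lose an unbounded factor, even with two exponential queues. With gamma service times, no polynomial-time rule comes within an exponential factor of the optimum unless P $=$ NP (Theorem \ref{thm:hard}).
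\end{enumerate}

Section \ref{sec:related} reviews the literature. Sections \ref{sec:one} and \ref{sec:inf} treat buffers of size one and infinite buffers under a common service distribution. Section \ref{sec:het} treats source-dependent service times. Section \ref{sec:num} gives a numerical illustration, and Section \ref{sec:end} concludes.

\section{Related Work}\label{sec:related}

Huang and Modiano \cite{huang} obtained the PAoI of multi-class queues without priorities. Kaul and Yates \cite{ky} and Maatouk et al.\ \cite{maatouk} computed the AoI of prioritized streams with exponential service. Karasakal et al.\ \cite{kara} derived differential equations for the AoI and PAoI in time-varying priority queues. Maatouk et al.\ \cite{lex} found a lexicographically optimal preemptive policy for given priority classes. These works do not determine the best ranking of the sources.

For one buffer per source and exponential service, Gamgam and Akar \cite{gamgam} obtained AoI distributions under several schedulers, and Akar and Karasan \cite{akar} numerically optimized a randomized scheduler for two sources. Kadota and Modiano \cite{kadota} and Saurav and Vaze \cite{saurav} studied dynamic and randomized policies with approximation guarantees. They compete with a larger class of policies than we do, whereas we obtain exact optimality within the static class.

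The closest idea outside this literature comes from machine repair and finite-source queues. Repairing the component with the smallest failure rate first goes back to Derman et al.\ \cite{dlr}, and Courcoubetis and Varaiya \cite{cv} showed that the opposite rule maximizes server utilization. Our Lemma \ref{lem:others} is a counterpart of those results. It does not suffice for PAoI, because the demoted queue can become worse off. The further step is Lemma \ref{lem:pair}, which compares that loss with the gain of the promoted queue.

We also borrow the subsystems formed by the highest-priority queues from Takenaka \cite{takenaka}, the class-by-class construction of busy periods from classical priority theory \cite{jaiswal}, and the decomposition of a peak from \cite{xu}.

\section{Queues with Buffer Size One}\label{sec:one}

In this section and the next, all service times are distributed as a random variable $P$ with mean $m<\infty$.

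\subsection{Exact Analysis}

Number the queues by priority, and delete the idle periods from the time axis. We call what remains \emph{busy time}. In busy time the service completions form a renewal set $O_0$, and the arrivals during services form independent Poisson processes that are independent of $O_0$. A deleted idle period has mean $1/\Lambda$. With probability $\lambda_i/\Lambda$ it is ended by a packet of source $i$, which enters service without waiting. Since the service distribution is common, the identity of this packet has no effect on the queues.

Let $O_j$ be the set of completions at which queues $1,\dots,j$ are empty. These are the \emph{opportunities} offered to queue $j+1$. Each $O_j$ is a renewal set, independent of the busy-time arrivals to lower queues. For a renewal set $O$, write $O^\sigma$ for the points left unused when $O$ is offered to a queue of rate $\sigma$. Then $O_j=O_{j-1}^{\lambda_j}$. We use stationary versions on the whole line throughout.

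Let $O$ have intensity $\omega$, and let its gap $T$ have Laplace--Stieltjes transform (LST) $\phi$. With buffer size one, a point is unused exactly when the gap ending at it contains no arrival. Hence $O^\sigma$ has intensity and gap LST
\begin{equation}\label{eq:rec}
\omega\phi(\sigma)\qquad\text{and}\qquad\frac{\phi(s+\sigma)}{1-\phi(s)+\phi(s+\sigma)}.
\end{equation}
In particular the intensity $\omega_k$ of $O_k$ is positive. The idle time per unit of busy time is $z=\omega_k/\Lambda$.

Let $L$ be the length of the gap of $O$ that covers the origin, and let $R$ be the distance from the origin back to the left end of that gap. Then $L$ is the size-biased version of $T$, and $R$ is uniform on $(0,L)$. Define
\begin{align}
g(\lambda)&=\E[e^{-\lambda R}]=\E\Big[\frac{1-e^{-\lambda L}}{\lambda L}\Big]=\frac{\omega(1-\phi(\lambda))}{\lambda},\label{eq:g}\\
v(\lambda)&=\E\Big[\int_0^Le^{-\lambda x}dx\Big]=\frac{1+\omega\phi'(\lambda)}{\lambda}.\label{eq:v}
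\end{align}

\begin{lem}\label{lem:formula}
The PAoI of a queue of rate $\lambda$ that is offered $O$ is
\begin{align}
\Phi(\lambda,O,z)&=m+\frac1\lambda+\frac{v(\lambda)}{g(\lambda)+z}&&\text{in }\rep,\label{eq:rep}\\
\Phi(\lambda,O,z)&=m+\frac1\lambda+\frac{2(1-g(\lambda))}{\lambda(g(\lambda)+z)}&&\text{in }\blk.\label{eq:blk}
\end{align}
In both cases, if $O$ and $\tilde O$ can be coupled so that $\tilde O\supseteq O$, and $\tilde z\ge z\ge0$, then
\begin{equation}\label{eq:mono}
\Phi(\lambda,\tilde O,\tilde z)\le\Phi(\lambda,O,z).
\end{equation}
For fixed $O$ and $z\geq0$, the ratio $v/(g+z)$ is nonincreasing in $\lambda$.
\end{lem}
\begin{IEEEproof}
Consider two consecutively served packets of the queue. The peak at the second delivery is the sum of the waiting time of the first packet, the time between the two service starts, and the service time of the second packet.

Per unit of busy time, real time advances by $1+z$. The queue has $\omega(1-\phi(\lambda))=\lambda g$ packets served from its buffer and $\lambda z$ served at the end of an idle period. Let $G$ be the total waiting time of these packets per unit of busy time. The renewal reward theorem gives
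\[
\Phi=m+\frac{1+z+G}{\lambda(g+z)}.
\]
All waiting takes place in busy time. In $\rep$ the last arrival of a gap is served, so $G=\omega\E\int_0^Tx\lambda e^{-\lambda x}dx=g-1+\lambda v$. In $\blk$ the first arrival is served, so $G=\omega\E\int_0^T(T-x)\lambda e^{-\lambda x}dx=1-g$. This proves (\ref{eq:rep}) and (\ref{eq:blk}).

Enlarging $O$ decreases $L$, which increases $g$ and decreases $v$. This proves (\ref{eq:mono}).

For the last claim, $v$ is nonincreasing, so it suffices to show that $g/v$ is nondecreasing. This ratio is the mean of $1/L$ when the law of $L$ is reweighted by $1-e^{-\lambda L}$. For $a<b$, both $1/x$ and $(1-e^{-bx})/(1-e^{-ax})$ decrease in $x$, so they are nonnegatively correlated under any law. Hence $g(b)/v(b)\ge g(a)/v(a)$.
\end{IEEEproof}

Together with (\ref{eq:rec}), Lemma \ref{lem:formula} gives the exact PAoI of every queue.

\subsection{The Optimal Priority Order}

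Consider two adjacent queues with rates $a<b$, and let $O$ be the set offered to the upper one. We first show that putting the slower queue on top leaves more opportunities for the rest of the system.

\begin{lem}\label{lem:others}
With buffer size one and $a<b$, there is a coupling in which $(O^a)^b\supseteq(O^b)^a$.
\end{lem}
\begin{IEEEproof}
Condition on $O$. Let $T_n$ be the gap ending at its $n$th point, and put $\alpha_n=1-e^{-aT_n}$ and $\beta_n=1-e^{-bT_n}$. Just after this point the upper buffer is empty. Let $\xi_n$ be the indicator that the lower buffer is then full.

If $\xi_{n-1}=0$, then $\xi_n=1$ when both sources have an arrival in the gap, and the point is unused when neither has. If $\xi_{n-1}=1$, the point is used, and $\xi_n=1$ when the upper source has an arrival. We can therefore generate both orders from the same independent uniform variables $U_n$ as follows.
\begin{itemize}
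\item If $\xi_{n-1}=0$, set $\xi_n=\mathbf 1\{U_n<\alpha_n\beta_n\}$.
\item If $\xi_{n-1}=1$, set $\xi_n=\mathbf 1\{U_n<\alpha_n\}$ when $a$ is on top, and $\xi_n=\mathbf 1\{U_n<\beta_n\}$ when $b$ is on top.
\item The point is unused if and only if $\xi_{n-1}=0$ and $U_n>1-(1-\alpha_n)(1-\beta_n)$.
\end{itemize}
The event $U_n\ge\beta_n$ resets both chains to zero and occurs infinitely often in the past, so these rules determine the stationary versions. Since $\alpha_n\beta_n\le\alpha_n\le\beta_n$, induction from a reset shows that $\xi_n$ with $a$ on top never exceeds $\xi_n$ with $b$ on top. The third rule then gives the inclusion.
\end{IEEEproof}

We next compare the two queues themselves. For fixed $z$, the loss of a queue of rate $\lambda$ from yielding to a queue of rate $\sigma$ is
\[
\Gamma(\lambda,\sigma)=\Phi(\lambda,O^\sigma,z)-\Phi(\lambda,O,z)\ge0.
\]
Let $t_0$ be the last point of $O$ before the origin, and let $Y_\sigma\ge0$ be the distance from $t_0$ back to the last point of $O^\sigma$ at or before $t_0$. It depends only on gaps and arrivals before $t_0$, so it is independent of $R$. Put
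\[
u(\lambda,\sigma)=\E[e^{-\lambda Y_\sigma}],\qquad
\delta(\lambda,\sigma)=-\frac{\partial}{\partial\lambda}\log u(\lambda,\sigma).
\]
The next lemma will also be used for infinite buffers. Its proof needs only this independence, the renewal property of $O^\sigma$, and the coupling $O^b\subseteq O^a$ obtained by adding arrivals.

\begin{lem}\label{lem:pair}
Let $a<b$, and suppose that
\begin{equation}\label{eq:cond}
u(b,a)>u(a,b)\qquad\text{and}\qquad\delta(b,a)\le\delta(a,b).
\end{equation}
Then $\Gamma(b,a)<\Gamma(a,b)$ for every $z\ge0$, for both (\ref{eq:rep}) and (\ref{eq:blk}).
\end{lem}
\begin{IEEEproof}
The backward recurrence time of $O^\sigma$ is $R+Y_\sigma$, so passing from $O$ to $O^\sigma$ replaces $g$ by $gu$. We have
\[
\frac1{gu+z}-\frac1{g+z}=\frac{J}{g+z},\qquad\text{where } J=\frac{1-u}{u+z/g}.
\]
Since $g$ is decreasing, the first inequality in (\ref{eq:cond}) gives $J(b,a)<J(a,b)$.

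Formula (\ref{eq:blk}) equals $m-1/\lambda+2(1+z)/(\lambda g+\lambda z)$. In this case
\[
\Gamma=\frac{2(1+z)}{\lambda g+\lambda z}\,J.
\]
The function $d(\lambda)=\lambda g(\lambda)=\omega(1-\phi(\lambda))$ is increasing, and the claim follows.

Now consider (\ref{eq:rep}). Let $L_\sigma\geq L$ be the covering gap of $O^\sigma$. Passing to $O^\sigma$ increases $v$ by
\[
\eta(\lambda,\sigma)=\E\Big[\int_L^{L_\sigma}e^{-\lambda x}dx\Big]>0,
\]
and therefore
\begin{equation}\label{eq:split}
\Gamma=\frac{v}{g+z}\,J+\Big(\frac{gu}{\eta}+\frac z\eta\Big)^{-1}.
\end{equation}
By the last claim of Lemma \ref{lem:formula}, the first term is strictly smaller at $(b,a)$ than at $(a,b)$. Since $L_a\le L_b$ and $e^{-bx}\le e^{-ax}$, we also have $\eta(b,a)\le\eta(a,b)$.

It remains to compare $\eta/(gu)$. Applying (\ref{eq:g}) and (\ref{eq:v}) to $O$ and to $O^\sigma$ gives $\lambda v=1-d'$ and $\lambda(v+\eta)=1-\partial_\lambda(du)$. Subtracting and dividing by $du$, we obtain
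\[
\frac{\eta}{gu}=\frac{d'}{d}\cdot\frac{1-u}{u}+\delta.
\]
Because $d$ is positive, increasing and concave, $d'/d$ is positive and decreasing. By (\ref{eq:cond}), the right side is no larger at $(b,a)$ than at $(a,b)$. The same is then true of the second term of (\ref{eq:split}).
\end{IEEEproof}

\begin{thm}\label{thm:one}
Suppose that the service distribution is common, and label the sources so that $\lambda_1\le\dots\le\lambda_k$.
\begin{enumerate}
\item[(a)] In $\rep$ and $\blk$, the order $(1,\dots,k)$ minimizes $\sum_iw_iA_i$ for all weights $w_1\ge\dots\ge w_k\ge0$. An order minimizes the average PAoI if and only if it is slowest first.
\item[(b)] In $\rep$, this order minimizes the sum of the $j$ largest PAoI values for every $j$. Hence it minimizes every symmetric, convex, nondecreasing function of $(A_1,\dots,A_k)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We first verify (\ref{eq:cond}). With buffer size one, $Y_\sigma$ is the total length of the run of gaps, going backward from $t_0$, that each contain an arrival. Summing over the length of the run gives
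\begin{equation}\label{eq:u}
u(\lambda,\sigma)=\frac{\phi(\sigma)}{\phi(\sigma)+c},\qquad
\delta(\lambda,\sigma)=\frac{\E[Te^{-\lambda T}(1-e^{-\sigma T})]}{\phi(\sigma)+c},
\end{equation}
where $c=\E[(1-e^{-\lambda T})(1-e^{-\sigma T})]>0$ is symmetric in $\lambda$ and $\sigma$. For $a<b$ we have $\phi(a)>\phi(b)$ and $e^{-bT}(1-e^{-aT})\le e^{-aT}(1-e^{-bT})$, so (\ref{eq:cond}) holds.

Take an order in which a queue of rate $b$ is immediately above a queue of rate $a<b$, and exchange the two. Queues above the pair keep their opportunities. For fixed arrivals the map $O\mapsto O^\sigma$ preserves inclusion, because adding points only shortens gaps. By Lemma \ref{lem:others}, the sets offered to the queues below the pair can thus only grow, and so can $O_k$. In particular $z$ does not decrease. By (\ref{eq:mono}), the PAoI of each queue outside the pair does not increase.

Let $y_a,y_b$ be the PAoI values of the pair before the exchange and $x_a,x_b$ those after it. With the old value of $z$,
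\[
y_a=\Phi(a,O^b,z),\quad y_b=\Phi(b,O,z),\quad x_a\le\Phi(a,O,z),\quad x_b\le\Phi(b,O^a,z).
\]
So $x_a\le y_a$, and $x_a+x_b<y_a+y_b$ by Lemma \ref{lem:pair}. Thus the exchange strictly reduces the average PAoI. It does not increase the weighted sum, because the slower queue has the larger weight. Exchanging adjacent queues of equal rate merely swaps their two values, and gives the smaller one to the promoted queue. Sorting by adjacent exchanges proves (a).

In $\rep$, Lemma \ref{lem:formula} also gives
\[
x_b\le\Phi(b,O^a,z)\le\Phi(b,O^b,z)\le\Phi(a,O^b,z)=y_a.
\]
So neither the maximum nor the sum of the pair increases, and no other value increases. Hence the sum of the $j$ largest values does not increase. This is weak majorization, which implies the last assertion of (b) \cite{moa}.
\end{IEEEproof}

The designer therefore needs only the ranking of the arrival rates. Their values, the total load and the shape of the service distribution play no role.

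\section{Infinite Buffer Size}\label{sec:inf}

\subsection{The Optimal Priority Order under LCFS}

Assume $\Lambda m<1$. We keep the notation of Section \ref{sec:one}, with $O^\sigma$ now the set left unused by an infinite-buffer queue. It is again a renewal set, since the queue is empty at each of its points. Its intensity is $\omega-\sigma>0$, and adding arrivals again gives $O^b\subseteq O^a$.

Under LCFS, a packet served at an opportunity lowers the age exactly when the preceding gap contains an arrival, and it is then the last arrival of that gap. A packet that ends an idle period also lowers the age. These are the packets counted in the proof of Lemma \ref{lem:formula}, so (\ref{eq:rep}) holds for LCFS as well.

\begin{thm}\label{thm:lcfs}
For a common service distribution with $\Lambda m<1$, both parts of Theorem \ref{thm:one} hold under LCFS.
\end{thm}
\begin{IEEEproof}
The total content of two adjacent queues does not depend on their order. An exchange therefore leaves $z$ and the opportunities of all other queues unchanged. The proof of Theorem \ref{thm:one} applies once we verify (\ref{eq:cond}).

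List the points of $O$ backward as $t_0>t_1>\cdots$. Put $\Theta_n=t_0-t_n$, and let $S_n$ be the number of arrivals of the rate-$\sigma$ source in $(t_n,t_0]$ minus $n$. The pairs $(\Theta_n,S_n)$ have i.i.d.\ increments, and $S_n$ has negative drift. The queue is empty at $t_n$ exactly when $S_r<S_n$ for all $r>n$. The first such $n$ is the last time at which the walk attains its maximum, and $Y_\sigma$ is the corresponding $\Theta_n$.

Let $\tau=\inf\{n\ge1:S_n\ge0\}$ and $\chi(\lambda)=\E[e^{-\lambda\Theta_\tau};\tau<\infty]$. Splitting the walk at its weak ascending ladder epochs gives
\[
u(\lambda,\sigma)=\frac{1-\chi(0)}{1-\chi(\lambda)}.
\]
The Sparre Andersen identity \cite[Section XII.7]{feller} states that for any random walk and $0\le x\le1$,
\[
-\log\big(1-\E[x^\tau;\tau<\infty]\big)=\sum_{n\ge1}\frac{x^n}{n}\Prob(S_n\ge0).
\]
We apply it with $x=1$, and again with $x=\phi(\lambda)$ after reweighting each increment by $e^{-\lambda T}/\phi(\lambda)$. Let $h_n(y)$ be the probability that a Poisson variable of mean $y$ is at least $n$. We obtain
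\begin{align*}
-\log u(\lambda,\sigma)&=\sum_{n\ge1}\frac1n\E\big[(1-e^{-\lambda\Theta_n})\,h_n(\sigma\Theta_n)\big],\\
\delta(\lambda,\sigma)&=\sum_{n\ge1}\frac1n\E\big[\Theta_ne^{-\lambda\Theta_n}\,h_n(\sigma\Theta_n)\big].
\end{align*}
The second series decreases in $\lambda$ and increases in $\sigma$, so $\delta(b,a)\le\delta(a,b)$.

Poisson distributions conditioned to be positive have a strictly monotone likelihood ratio. Hence $h_n(y)/(1-e^{-y})$ is nondecreasing in $y$, and strictly increasing for $n\ge2$. For $t>0$ this gives
\[
(1-e^{-bt})\,h_n(at)\le(1-e^{-at})\,h_n(bt),
\]
with strict inequality for $n\ge2$. The first series now gives $u(b,a)>u(a,b)$.
\end{IEEEproof}

We can now choose the setting and the order together.

\begin{cor}\label{cor:design}
Assume a common service distribution with $\Lambda m<1$. For every order, each queue's PAoI in $\rep$ is at most its PAoI under LCFS. The least average PAoI over all four settings and all orders is attained by slowest first, either in $\rep$ or under FCFS.
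\end{cor}
\begin{IEEEproof}
Use the same $O_0$ and the same busy-time arrivals in both settings. We show by induction that $O_j$ under LCFS is contained in $O_j$ under $\rep$. A point left unused by queue $j$ under LCFS ends a gap with no arrival to that queue. By the induction hypothesis it is also an opportunity in $\rep$, where its gap is no longer, so it is unused there too. Now (\ref{eq:mono}) proves the first claim. Each queue's PAoI in $\rep$ is also at most its PAoI in $\blk$ \cite[Theorem 4]{xu}. The second claim follows from Theorem \ref{thm:one} and \cite[Theorem 5]{xu}.
\end{IEEEproof}

Neither candidate can be removed, since each is sometimes the better one already for $k=1$ \cite{xu}.

\subsection{Discussion of the Time-Average Age}

Xu and Gautam cautioned that conclusions drawn from PAoI can be artifacts of that metric. We show in two systems that slowest first is also optimal for the stationary age $\Delta_i$. Call the server \emph{clocked} if, instead of idling, it performs a dummy service distributed as $P$. For constant $P$ this is a slotted server.

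\begin{thm}\label{thm:aoi}
Assume a common service distribution.
\begin{enumerate}
\item[(a)] Under LCFS with $\Lambda m<1$ and $\E[P^2]<\infty$, slowest first minimizes $\sum_i\E[\Delta_i]$.
\item[(b)] In $\rep$ with a clocked server, slowest first minimizes $\sum_i\E[f(\Delta_i)]$ for every convex nondecreasing $f\ge0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We have $\Delta_i(x)>x$ exactly when no packet of source $i$ generated after time $0$ is delivered by time $x$. So in a stationary system, $\Delta_i$ is distributed as the time of the first such delivery. We again exchange adjacent queues of rates $a<b$.

(a) Use the same arrivals and the same sequence of service durations in both orders. The idle periods, the set $O$ and all other queues are then unaffected. Tag one queue of the pair. Let its rate be $\lambda$ and that of its rival be $\sigma$.

If the first tagged arrival after time $0$ finds the server idle, set $Q=0$. Otherwise let $Q$ be the content of the rival queue, when the rival is on top, at the next point of $O$. Clearing these packets and the rival's later arrivals takes mean time $Q/(\omega-\sigma)$. Yielding therefore raises the tagged queue's mean age by $\E[Q]/(\omega-\sigma)$. It suffices to show that $\E[Q]$ is no larger for $(\lambda,\sigma)=(b,a)$ than for $(a,b)$.

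Condition on whether the server is busy at time $0$, which has probability $\Lambda m$ in both cases. In busy time the system is then either stationary or started empty. The rival's arrivals form a Poisson process on $I=\mathbb R$ or $I=(0,\infty)$, respectively. Delete the tagged arrivals at positive busy times. In the resulting system let $N(t)$ count the idle periods up to busy time $t$, including any in progress at time $0$. Let $Q(t)$ be the rival's content at the first point of $O$ after $t$. Each idle period is ended by the tagged source with probability $\lambda/\Lambda$, so
\[
\E[Q]=\int_0^\infty\lambda e^{-\lambda t}\,\E\big[(1-\lambda/\Lambda)^{N(t)}Q(t)\big]dt.
\]

To count $Q(t)$ we may serve the rival's packets in FCFS order. Insert an extra rival packet at $s$. Let $N_s(t)$ be the new number of idle periods, and let $Q_s(t)$ indicate that this packet is waiting at the first point of $O$ after $t$. The Mecke formula \cite[Theorem 4.1]{lp} states that $\E\sum_{s\in\Pi}F(s,\Pi)=\sigma\int_I\E[F(s,\Pi\cup\{s\})]ds$ for a Poisson process $\Pi$ of rate $\sigma$ on $I$ and $F\geq0$. It gives
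\[
\E[Q]=\lambda\sigma\int_0^\infty\!\!\int_Ie^{-\lambda t}\,\E\big[(1-\lambda/\Lambda)^{N_s(t)}Q_s(t)\big]\,ds\,dt.
\]
In passing from $(b,a)$ to $(a,b)$, we can couple the arrivals so that the rival gains arrivals while the merged arrivals of the pair before time $0$ stay the same. Then $Q_s(t)$ can only increase and $N_s(t)$ can only decrease. Both $e^{-\lambda t}$ and $1-\lambda/\Lambda$ increase, and $\lambda\sigma$ is unchanged. This proves (a).

(b) Real time now equals busy time. The age of a queue of rate $\lambda$ that is offered $O$ is distributed as the independent sum $X_\lambda+R+P$, where $X_\lambda$ is exponential with rate $\lambda$. Offering $O^\sigma$ instead adds an independent $Y_\sigma$. By Lemma \ref{lem:others} and the preservation of inclusion, promoting the slower queue does not stochastically increase any age outside the pair. For the pair, couple $X_b\le X_a$ and $Y_a\le Y_b$, and write $H=R+P$. Convexity and monotonicity give
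\[
f(H+X_a)+f(H+X_b+Y_a)\le f(H+X_b)+f(H+X_a+Y_b).
\]
Taking expectations proves (b).
\end{IEEEproof}

\section{Source-Dependent Service Times}\label{sec:het}

We return to buffer size one and a work-conserving server. Source $l$ now has its own service LST $\psi_l$ and mean $m_l$. Let $\theta_l$ be the long-run rate at which its packets are served, and let $\pi$ be the fraction of time that the server is idle.

\subsection{Exact Analysis}

Number the queues by priority. Suppose that a service of source $l$ has just begun and buffers $1,\dots,j$ are empty. A \emph{$j$-cycle} lasts from then until the first completion at which these buffers are all empty. Let $\phi_{j,l}$ be its LST, so that $\phi_{0,l}=\psi_l$.

A $j$-cycle begins with a $(j-1)$-cycle, whose length is independent of the arrivals of source $j$. If that source has an arrival during it, a new $j$-cycle follows, beginning with a service of source $j$. Hence
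\begin{equation}\label{eq:het}
\phi_{j,l}(s)=\phi_{j-1,l}(s+\lambda_j)+\big[\phi_{j-1,l}(s)-\phi_{j-1,l}(s+\lambda_j)\big]\phi_{j,j}(s).
\end{equation}
For $l=j$ this is a linear equation for $\phi_{j,j}$, and the other transforms follow from it.

\begin{thm}\label{thm:exact}
Put $c_{il}=\pi\lambda_l$ for $l<i$ and $c_{il}=\theta_l$ for $l\ge i$. The equations
\[
\theta_i=\pi\lambda_i+\sum_{l=1}^kc_{il}\big(1-\phi_{i-1,l}(\lambda_i)\big)
\]
determine $\theta_k/\pi,\dots,\theta_1/\pi$ in turn, and $\pi+\sum_l\theta_lm_l=1$ determines $\pi$. The PAoI in $\rep$ is
\[
A_i=m_i+\frac1{\lambda_i}+\frac1{\theta_i}\Big(1-\pi+\sum_{l=1}^kc_{il}\,\phi_{i-1,l}'(\lambda_i)\Big),
\]
and the PAoI in $\blk$ is $A_i=m_i+2/\theta_i-1/\lambda_i$.
\end{thm}
\begin{IEEEproof}
The opportunities of queue $i$ divide busy time into $(i-1)$-cycles, each beginning with buffer $i$ empty. Every service of a source $l\ge i$ begins one of these cycles. A service of a source $l<i$ does so only after an idle period. So the cycles begun by source $l$ occur at rate $c_{il}$. Counting those with an arrival of source $i$ gives the equation for $\theta_i$. After collecting terms, the coefficient of $\theta_i$ is $\phi_{i-1,i}(\lambda_i)>0$, so the system is triangular and nonsingular.

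As in Lemma \ref{lem:formula}, $A_i=m_i+(1+G_i)/\theta_i$, where $G_i$ is now the waiting time of served packets per unit of real time. In $\rep$ the same integral gives $G_i=\theta_i/\lambda_i-\pi+\sum_lc_{il}\phi'_{i-1,l}(\lambda_i)$. In $\blk$ the mean wait of a served packet is $1/\theta_i-1/\lambda_i$.
\end{IEEEproof}

The recursion evaluates the $\psi_l$ at subset sums of the arrival rates, so its cost can be exponential in $k$. Below we need only two bounds. Let $W_i$ be the time from an arrival that finds buffer $i$ empty to the next service start of source $i$. Then $1/\theta_i=1/\lambda_i+\E[W_i]$, and the served packet waits at most $W_i$. So in both settings
\begin{equation}\label{eq:bounds}
1/\theta_i\le A_i\le m_i+1/\lambda_i+2\E[W_i].
\end{equation}

\subsection{Hardness of Choosing the Order}

The traffic-intensity rule already fails for two exponential queues. For $n\ge1$, take $(\lambda_1,m_1)=(n,1)$ and $(\lambda_2,m_2)=(2n^2,1/n)$. The rule puts source 1 on top. Each service of source 2 must then follow a service during which source 1 had no arrival, so $\theta_2\le\theta_1/(n+1)+\theta_2/2$. Since $\theta_1\le1$, we get $A_2\ge(n+1)/2$. In the opposite order, $\E[W_2]\le1$ and $\E[W_1]\le1+m_2/\psi_2(\lambda_2)\le4$, so $A_1+A_2\le14$ by (\ref{eq:bounds}). The rule thus loses a factor of at least $(n+1)/28$.

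For gamma service times, every efficient rule fails.

\begin{thm}\label{thm:hard}
Consider $\rep$ or $\blk$ with source-dependent gamma service times. The arrival rates, means and variances are positive integers given in binary, and the input has length $N$. For any fixed $c>0$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds an order whose average PAoI is within a factor $2^{N^c}$ of the minimum.
\end{thm}
\begin{IEEEproof}
We reduce from the NP-complete problem Partition \cite{gj}: given positive integers $q_1,\dots,q_n$ with sum $2B$, decide whether some subset has sum $B$. Let $\ell$ be the length of this instance, and put $M=2B+1$, $V=2^\ell$ and $K=3V^2M^6$. We create $k=n+2\le M+1$ sources:
\[
\begin{array}{c|ccc}
\text{source}&\text{rate}&\text{mean }m_j&\text{variance }\nu_j\\\hline
j=1,\dots,n&q_j&Kq_j+Vq_j^2&2Vq_j\\
0&1&K-VB&V\\
\star&K&K&1
\end{array}
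\]
The input length $N$ is polynomial in $\ell$. All means lie in $[K/2,2KM]$, all variances are at most $2VM$, and all shape parameters $m_j^2/\nu_j$ exceed one. Let
\[
f_j(s)=-\log\psi_j(s)=\frac{m_j^2}{\nu_j}\log\Big(1+\frac{\nu_js}{m_j}\Big).
\]
For $0\le s\le M$,
\begin{equation}\label{eq:taylor}
0\le f_j(s)-\Big(m_js-\frac{\nu_js^2}2\Big)\le\frac{\nu_j^2s^3}{3m_j}\le\frac1M,\qquad
f_j'(s)\ge m_j-\nu_js\ge\frac K4.
\end{equation}

\emph{Step 1: a cost that encodes Partition.} For a sequence $\gamma$ of $k-1$ distinct sources, define
\[
C(\gamma)=\sum_{r=1}^{k-1}f_{\gamma_r}(\lambda_{\gamma_1}+\dots+\lambda_{\gamma_r}).
\]
Suppose that $\gamma$ omits $\star$, and let $x$ be the sum of the $q_j$ that precede source $0$. Put $F(s)=Ks^2/2-Vs^3/3$. Up to a constant independent of $s$, the quadratic $m_js-\nu_js^2/2$ equals $F(s)-F(s-q_j)$ for $1\le j\le n$, and it equals $F(s)-F(s-1)+\frac V2(s-B-1)^2$ for $j=0$. The terms in $F$ telescope. By (\ref{eq:taylor}) there is a constant $Z$, independent of $\gamma$, such that
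\begin{equation}\label{eq:cost}
0\le C(\gamma)-Z-\tfrac V2(x-B)^2\le1.
\end{equation}
Since $f_j(s)\le m_js$, we have $Z\le2KM^3$. If instead $\gamma$ contains $\star$, then
\begin{equation}\label{eq:star}
C(\gamma)\ge f_\star(K)=K^2\log2\ge Z+K.
\end{equation}

Now fix a priority order, and let $\alpha$ be the sequence of its top $k-1$ sources. Call a completion \emph{clear} if their buffers are all empty.

\emph{Step 2: an upper bound on the PAoI.} From any completion, try to empty the buffers $\alpha_1,\alpha_2,\dots$ in turn. If the first $r-1$ are empty and the $r$th is full, then $\alpha_r$ is served next. With probability $\psi_{\alpha_r}(\lambda_{\alpha_1}+\dots+\lambda_{\alpha_r})$ the first $r$ are empty afterward, and otherwise we start a new attempt. Each attempt uses at most $k-1$ services and reaches a clear completion with probability at least $e^{-C(\alpha)}$.

A full buffer is served no later than the next clear completion. A gamma variable of shape at least one has mean residual life at most its mean. Thus $\E[W_i]\le2KMk\,e^{C(\alpha)}$, and (\ref{eq:bounds}) gives
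\begin{equation}\label{eq:upper}
A_i\le4(k+1)KM\,e^{C(\alpha)}\qquad\text{for all }i.
\end{equation}

\emph{Step 3: an upper bound on the throughput of the last queue.} Each service of the last queue follows its own clear completion, so we bound the rate of clear completions. At such a completion, list the top $k-1$ sources in the order $\gamma$ of their most recent service starts. None of them has had an arrival since that start. Record the word formed by the sources served from the most recent service of $\gamma_1$ up to the clear completion. It consists of $\gamma$ and some number $r\ge0$ of extra letters. For given $\gamma$ and $r$ there are at most $k^{2r}$ words.

Put $\varepsilon=e^{-K/4}$. Each extra service is free of arrivals of $\gamma_1$, which has conditional probability at most $\max_l\psi_l(1)\le\varepsilon$. Conditioning service by service, the probability that a given word starts at a given service, with the required absence of arrivals, is at most $e^{-C(\gamma)}\varepsilon^r\le e^{-Z}\varepsilon^r$.

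If $r=0$ and $\gamma\ne\alpha$, this probability is at most $e^{-Z}\varepsilon$. This follows from (\ref{eq:star}) when $\gamma$ contains $\star$. Otherwise, choose $j$ such that $\gamma_{j+1}$ has higher priority than $\gamma_j$. The service preceding that of $\gamma_j$ must also have been free of arrivals of $\gamma_{j+1}$. For $j=1$ this is a condition on the service just before the word, and it has probability at most $\varepsilon$. For $j>1$ it raises the argument of $f_{\gamma_{j-1}}$ by at least one, which gives a factor $\varepsilon$ by (\ref{eq:taylor}).

Services start at rate at most one, and $k^2\varepsilon\le1/2$. Summing over all words,
\begin{equation}\label{eq:lower}
\theta_{\rm last}\le e^{-C(\alpha)}+k!\,(1+2k^2)\,\varepsilon e^{-Z}\le e^{-C(\alpha)}+e^{-Z-V},
\end{equation}
where the last step uses $\log(k!(1+2k^2))\le3M^2\le K/4-V$.

\emph{Step 4: the gap.} If a partition exists, some order has $C(\alpha)\le Z+1$. By (\ref{eq:upper}), its average PAoI is at most $4(k+1)KMe^{Z+1}$. On the other hand, unless an order has $\star$ last and $x=B$, it has $C(\alpha)\ge Z+V/2$ by (\ref{eq:cost}) and (\ref{eq:star}). By (\ref{eq:bounds}) and (\ref{eq:lower}), its average PAoI is then at least $e^{Z+V/2}/(2k)$.

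The ratio of these two bounds is $\exp(2^{\ell-1}-O(\ell))$, which exceeds $2^{N^c}$ for all large $\ell$. An order within the stated factor therefore displays a partition whenever one exists.
\end{IEEEproof}

\section{Numerical Study}\label{sec:num}

Table \ref{tab} evaluates (\ref{eq:rec}) and (\ref{eq:rep}) for two sources of rates 1 and 3 with unit mean service time. Slowest first reduces both the average and the maximum PAoI, as Theorem \ref{thm:one} requires. The best order does not depend on the service distribution, but the cost of a wrong order does. Reversing the order raises the average by 38\% with exponential service and by a factor of 3.5 with deterministic service. In the latter case the fast source almost always refills its buffer during a service, so the slow source rarely gets an opportunity.

\begin{table}[h]
\centering
\caption{PAoI in M/G/1/1$+\rep$ with $\lambda_1=1$, $\lambda_2=3$ and $m=1$}\label{tab}
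\begin{tabular}{llccc}
\hline
Service&Top priority&$A_1$&$A_2$&Average\\\hline
Exponential&source 1&3.425&3.395&3.410\\
Exponential&source 2&6.909&2.500&4.705\\
Deterministic&source 1&2.997&4.045&3.521\\
Deterministic&source 2&22.47&2.332&12.40\\\hline
\end{tabular}
\end{table}

\section{Concluding Remarks and Future Work}\label{sec:end}

With a common service distribution, sorting the sources by arrival rate minimizes the average PAoI over static priority orders in all four settings of \cite{xu}. With source-dependent service times and buffers of size one, the PAoI can still be computed exactly, but the best order is NP-hard to approximate.

Three questions remain. We have not proved that slowest first minimizes the time-average AoI in $\rep$ with a work-conserving server, where idle periods make successive update cycles dependent. The instances in Theorem \ref{thm:hard} are heavily overloaded, so a good approximation may exist when the total load is below one. Finally, it is open whether slowest first remains optimal for finite buffers of size greater than one.

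\end{document}
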